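# Why the Spatial Sign Covariance Matrix Dominates Tyler's M-Estimator: A Short Proof by Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elmerraji, Spall and Díaz showed that the spatial sign covariance matrix (SSCM) asymptotically has smaller Frobenius risk than Tyler's M-estimator (TME) when the dimension is proportional to the sample size. Their proof rests on second-order spectral limit theory for TME. We give an elementary proof that uses nothing about TME beyond its existence and invariances. TME is the normalized covariance matrix of a latent Gaussian sample, perturbed by independent, rotationally invariant noise. Such noise adds risk, and the latent matrix already loses to the SSCM. The argument gives a finite-sample bound, needs no lower bound on the population eigenvalues, and extends to every affine equivariant shape estimator for Gaussian scale mixtures. A separate linearization recovers the exact limit of the risk gap.

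## I. INTRODUCTION

Heavy-tailed data may have no covariance matrix, but their dependence can often still be described by a shape matrix. We work with the model of [1], in which

$$X_i=\sqrt{W_i}\,G_i,\qquad i=1,\dots,n. \tag{1}$$

The vectors $G_i$ are i.i.d. $N_p(0,\Sigma)$, and the shape matrix $\Sigma$ is positive definite with trace $p$. The scalars $W_i>0$ may depend on each other and on the $G_i$ in any way. We write $X$ and $G$ for the $n\times p$ matrices with rows $X_i^\top$ and $G_i^\top$.

Two classical estimators ignore the scalars altogether. Tyler's M-estimator [2] is the positive definite solution of

$$\hat\Sigma_{\rm TME}=\frac pn\sum_{i=1}^n\frac{X_iX_i^\top}{X_i^\top\hat\Sigma_{\rm TME}^{-1}X_i},\qquad \operatorname{tr}\hat\Sigma_{\rm TME}=p, \tag{2}$$

and the spatial sign covariance matrix [3], scaled to the same trace, is

$$\hat\Sigma_{\rm SSCM}=\frac pn\sum_{i=1}^n\frac{X_iX_i^\top}{\|X_i\|^2}. \tag{3}$$

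Neither changes when $X$ is replaced by $G$.

Fixed-dimensional theory favors TME [4]. Elmerraji, Spall and Díaz [1, Theorem 2] proved that in Frobenius risk the SSCM wins when $p/n\to c\in(0,1)$. The comparison is delicate because both risks have order $p$, while their difference has order one. The proof in [1] imports the limit of $\operatorname{tr}\hat\Sigma_{\rm TME}^2-\operatorname{tr}\hat\Sigma_{\rm SSCM}^2$ from work on a central limit theorem for linear spectral statistics of TME. It converts this into a limit of expectations through truncation, contour integrals and resolvent estimates. It also requires a bias analysis of TME and an expansion of the mean of the SSCM from the spectral theory of that estimator (see [5]). We know of no other proof.

**Main contribution.** We prove the dominance theorem by conditioning on the latent Gram matrix $G^\top G$, in the manner of Rao and Blackwell. The proof needs no convergence or concentration result for TME. Its only outside inputs are the existence and uniqueness of TME and the textbook tail bound for the norm of a Gaussian matrix. It is complete at Theorem 1. The proof in [1] also identifies the limit of the gap, and we recover that value in Theorem 2, again without spectral limit theorems.

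## II. PRELIMINARIES AND ASSUMPTIONS

Let $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and let $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ be the Frobenius and operator norms. Put

$$\operatorname{Risk}(\hat\Sigma)=\mathbb E\|\hat\Sigma-\Sigma\|_F^2,\qquad c_p=\frac pn,\qquad \beta_{2,p}=\frac{\operatorname{tr}\Sigma^2}{p}\ge1 .$$

The following criterion and regime are those of [1, Theorem 2].

**Definition 1 (Asymptotic Dominance).** An estimator $\hat\Sigma_A$ *asymptotically dominates* $\hat\Sigma_B$ if $\liminf\,[\operatorname{Risk}(\hat\Sigma_B)-\operatorname{Risk}(\hat\Sigma_A)]>0$ as $n,p\to\infty$.

**Assumption 1 (Proportional Regime).**

(a) $c_p\to c\in(0,1)$.

(b) The eigenvalues of $\Sigma$ lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$.

(c) Their empirical distribution converges weakly to a law $H$.

Under this assumption, $\beta_{2,p}\to\beta_2:=\int x^2\,dH(x)$. Most of our argument needs less. Our standing hypotheses are only

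$$n>p,\qquad \|\Sigma\|_{\rm op}\le\lambda_+ .$$

In Sections II and III, the constants in $O(\cdot)$ depend only on $\lambda_+$, and dimensions are taken larger than a threshold depending only on $\lambda_+$.

Write $\mathcal N(M)=pM/\operatorname{tr}M$ for normalization to trace $p$. We compare both estimators with the unobservable matrix

$$\bar S=\mathcal N(S),\qquad S=G^\top G/n .$$

The latent sample covariance has served as a proxy for M-estimators before, in fixed dimension [6] and in operator norm in the proportional regime [7], [8]. Here the link between the two will be an exact identity, which comes from the following property.

**Definition 2 (Affine Equivariance).** A measurable map $T$ from data matrices to positive definite matrices of trace $p$ is an *affine equivariant shape estimator* if

$$T(XB)=\mathcal N\big(B^\top T(X)B\big) \tag{4}$$

for every invertible $p\times p$ matrix $B$. Its domain must be closed under $X\mapsto XB$ and contain the sample almost surely.

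If $n>p$ and every $p$ observations are linearly independent, then (2) has exactly one solution [9]. This condition holds almost surely under (1). Substitution in (2) and uniqueness show that TME satisfies (4).

We need two facts about Gaussian vectors. The first says that normalization barely changes low moments. The integral in its proof is the one given for the SSCM by Dürre, Tyler and Vogel [10, Proposition 3].

**Proposition 1 (Normalized Gaussian Moments).** *Let $y\in\mathbb R^N$ have independent centered Gaussian coordinates with variances $v_j\in(0,\lambda_+]$ summing to $N$. Let $f$ be a homogeneous polynomial of degree $2d$, $d\in\{1,2\}$, with nonnegative coefficients. Then*

$$\mathbb E f\big(\sqrt N\,y/\|y\|\big)=\big(1+O(1/N)\big)\,\mathbb E f(y).$$

*Proof.* A monomial with an odd exponent contributes zero to both sides, so it suffices to treat $f=\prod_jy_j^{2k_j}$ with $\sum_j k_j=d$. Apply $x^{-d}=\int_0^\infty t^{d-1}e^{-tx}dt$ to $x=\|y\|^2$. The ratio of the two expectations becomes $N^d\int_0^\infty t^{d-1}\phi(t)\,dt$, where

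$$\phi(t)=\frac{\mathbb E[f(y)e^{-t\|y\|^2}]}{\mathbb Ef(y)}=\prod_j(1+2tv_j)^{-k_j-1/2}.$$

Since $(1+2t\lambda_+)^{v_j/\lambda_+}\le1+2tv_j\le e^{2tv_j}$,

$$e^{-t(N+2d\lambda_+)}\le\phi(t)\le(1+2t\lambda_+)^{-N/(2\lambda_+)}. \tag{5}$$

For $N>4\lambda_+$, integration places the ratio between $(1+2d\lambda_+/N)^{-d}$ and $\prod_{i=1}^d(1-2i\lambda_+/N)^{-1}$. ∎

**Proposition 2 (Norm of the Latent Matrix).** *Let $K=18\lambda_+$. The event $\mathcal B=\{\|\bar S\|_{\rm op}\le K\}$ has probability $1-O(p^{-3})$.*

*Proof.* We have $\|\bar S\|_{\rm op}=p\|G\|_{\rm op}^2/\|G\|_F^2$. A standard Gaussian $n\times p$ matrix has norm above $\sqrt n+\sqrt p+t$ with probability at most $e^{-t^2/2}$ [11, Theorem II.13]. Hence $\mathbb P(\|G\|_{\rm op}^2>9\lambda_+n)\le e^{-n/2}$.

In an eigenbasis of $\Sigma$, the $N=np$ entries of $G$ form a vector $y$ as in Proposition 1. The upper bound in (5) also holds for $f=1$. Taking $t=1/(2\lambda_+)$ there, Markov's inequality gives $\mathbb P(\|G\|_F^2<np/2)\le(\sqrt e/2)^{np/(2\lambda_+)}$. Outside these two exponentially unlikely events, $\mathcal B$ holds. ∎

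## III. MAIN RESULTS

We first compare the two estimators that have explicit formulas.

**Lemma 1 (Two Explicit Risks).**

$$\operatorname{Risk}(\hat\Sigma_{\rm SSCM})=\frac{p^2-\operatorname{tr}\Sigma^2}{n}+O(1/p),\qquad \operatorname{Risk}(\bar S)=\frac{p^2+\operatorname{tr}\Sigma^2}{n}+O(1/p).$$

*Proof.* Rotate coordinates so that $\Sigma$ is diagonal, and note that $\|\Sigma\|_F^2\le\lambda_+p$.

The SSCM is an average of $n$ i.i.d. matrices of Frobenius norm $p$. If $\Gamma$ is their mean, the bias–variance decomposition gives, as in [1],

$$\operatorname{Risk}(\hat\Sigma_{\rm SSCM})=\frac{p^2-\|\Gamma\|_F^2}{n}+\|\Gamma-\Sigma\|_F^2 .$$

Proposition 1 with $y=G_1$ gives $\Gamma_{jk}=(1+O(1/p))\Sigma_{jk}$ for all $j,k$. The first formula follows.

Since $\mathbb ES=\Sigma$ and $\operatorname{Var}S_{jk}=(\Sigma_{jj}\Sigma_{kk}+\Sigma_{jk}^2)/n$, we have $\operatorname{Risk}(S)=(p^2+\operatorname{tr}\Sigma^2)/n$. Both $\|S\|_F^2$ and $\langle S,\Sigma\rangle$ are homogeneous polynomials in the entries of $G$, with nonnegative coefficients and expectation $O(p)$. Passing from $S$ to $\bar S$ replaces $G$ by $\sqrt{np}\,G/\|G\|_F$. By Proposition 1 with $N=np$, this changes both expectations, and therefore the risk, by $O(1/n)$. ∎

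It remains to show that TME does essentially no better than $\bar S$. Call a random $p\times p$ matrix $R$ *invariant* if $O^\top RO$ has the law of $R$ for every orthogonal $O$. In [1], equivariance is used to whiten the data by $\Sigma$. We whiten by the sample matrix instead, which lets us use the classical independence of the polar factors of a Gaussian matrix.

**Lemma 2 (Factorization).** *Let $T$ be an affine equivariant shape estimator. Put $U=G(G^\top G)^{-1/2}$ and $R=T(U)$. Then $U$ is uniformly distributed on $\{U:U^\top U=I_p\}$ and independent of $\bar S$, the matrix $R$ is invariant, and*

$$T(G)=\mathcal N\big(\bar S^{1/2}R\,\bar S^{1/2}\big). \tag{6}$$

*Proof.* Let $V$ be a Haar orthogonal $n\times n$ matrix independent of $G$. Then $VG$ has the same law as $G$ and the same Gram matrix. Its polar factor $VU$ is uniform conditionally on $G$, which proves the claims about $U$. The uniform law is preserved by $U\mapsto UO$ for orthogonal $p\times p$ matrices $O$, and $T(UO)=O^\top RO$. So $R$ is invariant. Finally, (6) is (4) applied to $G=U(G^\top G)^{1/2}$. ∎

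Without the normalization $\mathcal N$, the right side of (6) would have conditional mean $\bar S$, and Jensen's inequality would finish the proof. The next lemma shows that the bias caused by $\mathcal N$ is negligible next to the added variance, whatever the law of $R$.

**Lemma 3 (Invariant Noise Adds Risk).** *Let $A$ be a fixed positive definite matrix with trace $p$ and $\|A\|_{\rm op}\le K$. Let $R$ be any invariant random positive definite matrix with trace $p$. Put*

$$\tau=\langle A,R\rangle/p,\qquad D=\mathcal N(A^{1/2}RA^{1/2})-A .$$

*Then*

$$\mathbb E\|\tau D\|_F^2=\big(1+O(1/p)\big)\,\mathbb E\|R-I\|_F^2, \tag{7}$$

$$\mathbb E\|A+D-\Sigma\|_F^2=\|A-\Sigma\|_F^2+\big(1+O(1/p)\big)\,\mathbb E\|D\|_F^2. \tag{8}$$

*Proof.* Invariance gives $\mathbb ER=I$. It also shows that, for symmetric $B$, the quantity $\mathbb E\langle B,R\rangle^2$ is a permutation-symmetric quadratic form in the eigenvalues of $B$. It is therefore a linear combination of $\operatorname{tr}B^2$ and $(\operatorname{tr}B)^2$. So there is a $\kappa\ge0$ such that

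$$\mathbb E\langle B,R\rangle^2=2\kappa\|B\|_F^2\quad\text{for all symmetric }B\text{ with }\operatorname{tr}B=0. \tag{9}$$

(This covariance structure is well known [12], and a version of it is used in [1].) Summing (9) over an orthonormal basis of such matrices gives $\mathbb E\|R-I\|_F^2=\kappa(p-1)(p+2)$.

Choose coordinates in which $A=\operatorname{diag}(a_i)$, and consider the mean-zero matrix

$$\tau D=A^{1/2}RA^{1/2}-\tau A .$$

By (9), its off-diagonal entries $\sqrt{a_ia_j}\,R_{ij}$ have second moments $\kappa a_ia_j$. Its diagonal entries $a_i\langle e_ie_i^\top-A/p,R\rangle$ have second moments at most $4\kappa a_i^2$. Since $\sum a_i=p$ and $\sum a_i^2\le Kp$,

$$\mathbb E\|\tau D\|_F^2=\kappa\,(p^2+O(p)).$$

This proves (7). Because $0<\tau\le K$, it also gives $\kappa=O(p^{-2})\,\mathbb E\|D\|_F^2$. Now (9) with $B=(A-I)/p$ yields

$$\mathbb E(\tau-1)^2\le 2K\kappa/p=O(p^{-3})\,\mathbb E\|D\|_F^2 .$$

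As $\mathbb E[\tau D]=0$, the Cauchy–Schwarz inequality gives

$$\|\mathbb ED\|_F=\|\mathbb E[(1-\tau)D]\|_F=O(p^{-3/2})\,\mathbb E\|D\|_F^2 .$$

Finally, $\|A-\Sigma\|_F=O(\sqrt p)$. On expanding the left side of (8), the cross term $2\langle A-\Sigma,\mathbb ED\rangle$ is thus $O(1/p)\,\mathbb E\|D\|_F^2$. ∎

**Theorem 1 (Dominance of the SSCM Over Tyler's M-Estimator).** *Under (1), with $n>p$ and $\|\Sigma\|_{\rm op}\le\lambda_+$,*

$$\operatorname{Risk}(\hat\Sigma_{\rm TME})-\operatorname{Risk}(\hat\Sigma_{\rm SSCM})=2c_p\beta_{2,p}+\big(1+O(1/p)\big)\,\mathbb E\|\hat\Sigma_{\rm TME}-\bar S\|_F^2+O(1/p). \tag{10}$$

*In particular, under Assumption 1 the gap has limit inferior at least $2c\beta_2>0$, so the SSCM asymptotically dominates TME.*

*Proof.* TME may be computed from $G$, so it has the form (6). Condition on $\bar S$. On the event $\mathcal B$, apply (8) with $A=\bar S$ and $D=\hat\Sigma_{\rm TME}-\bar S$. Two positive semidefinite matrices of trace $p$ are at squared distance at most $2p^2$. By Proposition 2, the complement of $\mathcal B$ therefore contributes $O(1/p)$ to each expectation. Hence

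$$\operatorname{Risk}(\hat\Sigma_{\rm TME})=\operatorname{Risk}(\bar S)+\big(1+O(1/p)\big)\,\mathbb E\|\hat\Sigma_{\rm TME}-\bar S\|_F^2+O(1/p).$$

Lemma 1 now gives (10), whose middle term is nonnegative for large $p$. ∎

This proves [1, Theorem 2] in full. Since $\beta_{2,p}\ge1$, the gap is always at least $2c_p-O(1/p)$. Dominance thus needs neither $\lambda_-$ nor a limiting spectrum, and it persists when $p/n\to1$ with $n>p$.

The same proof covers other estimators when the scalars are independent of the Gaussian sample.

**Corollary 1 (Dominance Over Affine Equivariant Estimators).** *Suppose also that $(W_1,\dots,W_n)$ is independent of $G$. Then Theorem 1 holds with TME replaced by any affine equivariant shape estimator $T(X)$.*

*Proof.* Put $R=T(\operatorname{diag}(\sqrt{W_i})\,U)$. By (4), $T(X)=\mathcal N(\bar S^{1/2}R\,\bar S^{1/2})$. The scalars, $U$ and $\bar S$ are independent, so $R$ is invariant and independent of $\bar S$, as in Lemma 2. The proof of Theorem 1 used nothing else about the estimator. ∎

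The middle term of (10) can also be evaluated. The Appendix does this by linearizing (2).

**Theorem 2 (Exact Limit of the Risk Gap).** *Under (1) and Assumption 1, $\mathbb E\|\hat\Sigma_{\rm TME}-\bar S\|_F^2\to2c/(1-c)$. Consequently,*

$$\operatorname{Risk}(\hat\Sigma_{\rm TME})-\operatorname{Risk}(\hat\Sigma_{\rm SSCM})\longrightarrow2c\beta_2+\frac{2c}{1-c}.$$

This is the limit found in [1], and (10) explains its two terms. The first is the advantage of the SSCM over $\bar S$. The second is the mean squared distance from $\bar S$ to TME.

## IV. CONCLUSION

The high-dimensional advantage of the SSCM over TME follows from the affine equivariance of TME. Up to a vanishing error, an equivariant estimator cannot improve on the normalized latent sample covariance, while the SSCM improves on it by $2c\beta_2$.

The conclusion of [1] leaves open a general comparison with maximum likelihood estimators. For scalars independent of $G$, Corollary 1 supplies it whenever the likelihood has a unique maximizer over all positive definite scatter matrices and that maximizer is rescaled to trace $p$. The corollary does not cover penalized likelihoods or maximization under a trace constraint when these break equivariance.

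## APPENDIX: PROOF OF THEOREM 2

The proof has three steps. We isolate a likely event for $U$, solve Tyler's equation for $U$ to first order on that event, and transfer the result through (7). Solving for the weights by a perturbation and a fixed-point theorem follows the strategy of Zhang, Cheng and Singer [7]; see also [8]. Those papers bound the weights uniformly, whereas we need their leading term in Euclidean norm. Constants may now depend on $c$.

Let $U$ and $R$ be as in Lemma 2 for TME, and let $u_i^\top$ be the rows of $U$. Define

$$P=UU^\top,\qquad Q_{ij}=P_{ij}^2,\qquad g_i=P_{ii}-c_p,\qquad \gamma=c_p(1-c_p).$$

The matrix $P$ is a uniformly random projection of rank $p$, so $\mathbb EP=c_pI$ and $g\perp\mathbf 1$. The symmetric nonnegative matrix $Q$ has row sums $P_{ii}\le1$, so $\|Q\|_{\rm op}\le1$. Since $P_{ii}\sim\operatorname{Beta}(p/2,(n-p)/2)$,

$$\mathbb E\|g\|^2=\frac{2\gamma n}{n+2}\le\frac12 . \tag{11}$$

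**Step 1: a likely event.** Let $m=\mathbb EP_{12}^2$. From $\|P\|_F^2=p\le n-1$ we get $m\le1/n$. Let $M$ have zero diagonal and off-diagonal entries $P_{ij}^2-m$. Let $\mathcal E$ be the event that

$$\max_{i,j}|P_{ij}-c_p\delta_{ij}|\le n^{-1/3},\qquad \|g\|\le1,\qquad \max_{a,b\in\{\pm1\}^n}a^\top Mb\le30\sqrt n .$$

We use the standard concentration inequality for Haar measure on $SO(n)$. A function that is $L$-Lipschitz in Frobenius norm exceeds its mean by $t$ with probability at most $e^{-(n-2)t^2/(24L^2)}$ [13, Theorem 5.17]. We may write $P=VP_0V^\top$ with $P_0$ fixed and $V$ Haar on $SO(n)$, and this map is 2-Lipschitz. For $L$-Lipschitz functions of $P$, the same bound therefore holds with $96$ in place of $24$.

The functions $\pm P_{ij}$ and $\|g\|$ are 1-Lipschitz, and $\mathbb E\|g\|\le1/\sqrt2$. Each $a^\top Mb$ has mean zero and is $2\sqrt n$-Lipschitz, because for projections $P,\tilde P$,

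$$\sum_{i,j}|P_{ij}^2-\tilde P_{ij}^2|\le\|P+\tilde P\|_F\|P-\tilde P\|_F\le2\sqrt n\,\|P-\tilde P\|_F .$$

A union bound gives

$$\mathbb P(\mathcal E^c)\le2n^2e^{-(n-2)n^{-2/3}/96}+e^{-(n-2)/1200}+4^ne^{-2(n-2)}=o(n^{-2}). \tag{12}$$

On $\mathcal E$ we have $|M_{ij}|\le n^{-2/3}$. If $Mx=\nu x$ with $\|x\|_\infty=1$, then

$$\nu^2=\|M^2x\|_\infty\le n^{-2/3}\|Mx\|_1\le30\,n^{-1/6},$$

since the convex function $\|Mx\|_1$ attains its maximum over the cube at a sign vector. As $Q=M+m\mathbf 1\mathbf 1^\top+\operatorname{diag}(P_{ii}^2-m)$, it follows that

$$\|Qh-c_p^2h\|=O(n^{-1/12})\|h\|\qquad\text{for all }h\perp\mathbf 1. \tag{13}$$

**Step 2: Tyler's weights.** All estimates in this step are uniform on $\mathcal E$. For $h\in\mathbb R^n$ with $\|h\|_\infty\le1/2$, set

$$B=U^\top\operatorname{diag}(h)\,U,\qquad \ell_i(h)=(1+h_i)\,u_i^\top(I+B)^{-1}u_i .$$

Then $\|B\|_{\rm op}\le1/2$ and $I+B=\sum_i(1+h_i)u_iu_i^\top$, so $\sum_i\ell_i(h)=p$. If $\ell(h)=c_p\mathbf 1$, then $\mathcal N(I+B)$ solves (2) for the data $U$, and it equals $R$ by uniqueness.

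Insert $(I+B)^{-1}=I-B+B^2(I+B)^{-1}$ and use $u_i^\top Bu_i=(Qh)_i$. This gives

$$\ell_i(h)=P_{ii}+P_{ii}h_i-(Qh)_i+\rho_i,\qquad |\rho_i|\le|h_i(Qh)_i|+3\|Bu_i\|^2 .$$

Let $h^2$ denote the entrywise square of $h$. We have $\|Bu_i\|^2\le\|\operatorname{diag}(h)Uu_i\|^2=(Qh^2)_i$, and $(Qh)_i^2\le(Qh^2)_i$ by Cauchy–Schwarz. Hence $|\rho_i|\le\frac12h_i^2+\frac72(Qh^2)_i$, and so $\|\rho\|\le4\|h\|_4^2$. Together with (13) and $\|g\|_\infty\le n^{-1/3}$, this shows that for $h\perp\mathbf 1$,

$$\|\ell(h)-c_p\mathbf 1-g-\gamma h\|\le O(n^{-1/12})\|h\|+4\|h\|_4^2 . \tag{14}$$

Put $\delta=n^{-1/13}$ and consider the ball

$$\mathcal C=\{h\perp\mathbf 1:\ \|h+g/\gamma\|\le\delta\}.$$

Since $\|g\|_4^2\le\|g\|_\infty\|g\|\le n^{-1/3}$, every $h\in\mathcal C$ satisfies $\|h\|=O(1)$ and $\|h\|_\infty\le\|h\|_4=O(\delta)$. For large $n$, the map

$$\Phi(h)=h-\big(\ell(h)-c_p\mathbf 1\big)/\gamma$$

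is thus defined and continuous on $\mathcal C$, with values in $\mathbf 1^\perp$. By (14),

$$\|\Phi(h)+g/\gamma\|=O(n^{-1/12}+\delta^2)=o(\delta).$$

So $\Phi$ maps $\mathcal C$ into itself, and Brouwer's theorem gives an $h\in\mathcal C$ with $\ell(h)=c_p\mathbf 1$.

For this $h$, we have $\operatorname{tr}B=g^\top h=O(1)$. By (13), $\|B\|_F^2=h^\top Qh=c_p^2\|g\|^2/\gamma^2+o(1)$. Since $R=\mathcal N(I+B)$,

$$\|R-I\|_F^2=\frac{\|B\|_F^2-(\operatorname{tr}B)^2/p}{(1+\operatorname{tr}B/p)^2}=\frac{\|g\|^2}{(1-c_p)^2}+o(1). \tag{15}$$

**Step 3: transfer to TME.** Combining (11), (12) and (15) with the trivial bound $\|g\|^2\le n$ gives

$$\mathbb E\big[\|R-I\|_F^2\,\big|\,\mathcal E\big]\longrightarrow\frac{2c(1-c)}{(1-c)^2}=\frac{2c}{1-c}.$$

The event $\mathcal E$ depends only on $P$, which is unchanged by $U\mapsto UO$. Conditionally on $\mathcal E$, the matrix $R$ therefore remains invariant and independent of $\bar S$. So Lemma 3 applies on $\mathcal B$ with $A=\bar S$. On $\mathcal B\cap\mathcal E$, (15) also gives

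$$|\tau-1|\le\|\bar S\|_F\,\|R-I\|_F/p=O(p^{-1/2}).$$

By (7), uniformly on $\mathcal B$,

$$\mathbb E\big[\|\hat\Sigma_{\rm TME}-\bar S\|_F^2\,\big|\,\bar S,\mathcal E\big]=(1+o(1))\,\mathbb E\big[\|R-I\|_F^2\,\big|\,\mathcal E\big]\longrightarrow\frac{2c}{1-c}.$$

The complement of $\mathcal B\cap\mathcal E$ has probability $o(p^{-2})$, and the squared distance never exceeds $2p^2$. This proves the first claim of Theorem 2. The second follows from (10). ∎
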